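\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ep}{\epsilon}
\newcommand{\lo}{\mathrm{O}}
\newcommand{\so}{\mathrm{o}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\idx}[1]{\mathbf{1}\left[#1\right]}

\title{A Note on the Exact Regret of KL-UCB+ Policy\\ in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
This note deals with the stochastic $K$-armed bandit with rewards from a one-parameter exponential family. Honda showed that the KL-UCB$(\alpha)$ policies, which include KL-UCB and KL-UCB+, are asymptotically optimal for Bernoulli rewards. We determine how far this extends, by proving matching upper and lower bounds on their regret in every steep family and deriving a necessary and sufficient condition for optimality. When the condition fails, KL-UCB exceeds the Lai--Robbins bound by a factor of at most $2$, and this is sharp. KL-UCB+ can exceed it by an arbitrarily large factor, even in families on $[0,1]$ arbitrarily close to the Bernoulli family.
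\end{abstract}

\section{Overview}
The regret lower bound of Lai and Robbins \cite{lai} for the stochastic bandit is attained in one-parameter exponential families by the KL-UCB policy \cite{burnetas}\cite{GC}\cite{cappe}. The guarantee in \cite{cappe} is for the exploration level $\log t+3\log\log t$ at round $t$. For practical use, Garivier and Capp\'e \cite{GC} recommended the level $\log t$. They also reported that the level $\log(t/N)$, where $N$ is the sample size of the arm, works still better, and named this policy KL-UCB+. Versions of it were analyzed with a known horizon and a restricted parameter set \cite{lai87}, and with an additional term $7\log\log t$ \cite{kaufmann}.

Honda \cite{honda} proved that no additional term is needed for Bernoulli rewards: the KL-UCB$(\alpha)$ policy, with level $\log(t/N^\alpha)$, is asymptotically optimal for every $\alpha\ge0$. He conjectured a negative term of order $\log\log T$ in its regret for $\alpha>0$, as is known for some other policies \cite{imed}\cite{switch}. His proof bounds the expected time for which the optimal arm has to wait, and he argued that finiteness of this expectation is essential for a regret bound. He also cautioned that KL-UCB and KL-UCB+ need not be optimal in the same models.

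Since then, Ren and Zhang \cite{ren} have given a sharp upper bound for KL-UCB+ with Gaussian rewards and a known horizon. Fan and Glynn \cite{fan} showed that in many families the regret of an optimal policy has a tail $x^{-1+\so(1)}$; see \cite{panda} for more general models. These results do not decide in which families KL-UCB$(\alpha)$ is optimal, because the answer lies in the factor $x^{\so(1)}$.

In this note we answer that question and find the size of the loss. The regret splits into the term anticipated in \cite{honda} and a truncated mean of the waiting time (Theorem~\ref{thm_main}). The order of the latter is governed by a single reward. This gives a criterion for optimality that involves neither $\alpha$ nor the instance (Theorem~\ref{thm_iff}), so KL-UCB and KL-UCB+ are optimal in exactly the same one-parameter exponential families. They differ greatly, however, when the criterion fails. We compute the leading constant for families such as the gamma family (Theorem~\ref{thm_const}), and conclude that the worst ratio to the Lai--Robbins bound is $2$ for $\alpha=0$ and infinite for every $\alpha>0$ (Corollary~\ref{cor}).

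Several ingredients come from earlier work. The waiting time is that of \cite{honda}\cite{imed}. Lower bounds based on a few unlucky rewards of the optimal arm appear in \cite{ts}\cite{chk} for normal distributions with unknown variances. The relevance of the lower end of the support was observed in \cite{fan}. Our treatment of the suboptimal arms follows the pattern of nonlinear renewal theory \cite{ls}, which was brought to bandits in \cite{ren}. The quantity in our criterion is a truncation of the Shtarkov integral, whose finiteness in exponential families was studied in \cite{gh}.

All the results are asymptotic in $T$ for a fixed instance, and the optimal arm is assumed to be unique as in \cite{honda}.

\section{Problem Setting}
Let $\nu$ be a measure on $\mathbb{R}$ that is not concentrated at a point, and let $b(\theta)=\log\int\e^{\theta x}\nu(\rd x)$. Write $\M$ for the interior of the convex hull of the support of $\nu$, and put $a=\inf\M\ge-\infty$. We assume that the family is \emph{steep}, that is, $b'$ maps the interior of $\{b<\infty\}$ onto $\M$. This holds whenever $\{b<\infty\}$ is nonempty and open \cite{bn}. Let $\theta(\cdot)$ be the inverse of $b'$. The member $P_\mu$ with mean $\mu\in\M$ has $\nu$-density
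\[
p_\mu(x)=\exp\{\theta(\mu)x-b(\theta(\mu))\}
\]
and variance $1/\theta'(\mu)$. We write $\E_\mu$ for the expectation over i.i.d.\ samples from $P_\mu$, and define
\[
d(x,\mu)=\sup_{z\in\M}\log\frac{p_z(x)}{p_\mu(x)},\qquad
D(x,\mu)=\sup_{z\in\M,\,z\le\mu}\log\frac{p_z(x)}{p_\mu(x)}.
\]
For $x\in\M$, $d(x,\mu)$ is the KL divergence of $P_x$ from $P_\mu$. It is also finite if $x$ is an endpoint of $\M$ that carries an atom, so it is almost surely finite at every sample mean. We have $D(x,\mu)=d(x,\mu)$ for $x<\mu$ and $D(x,\mu)=0$ otherwise.

An \emph{instance} consists of $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ in $\M$. Arm $i$ yields rewards $X_{i,1},X_{i,2},\dots$ with law $P_{\mu_i}$, and all rewards are independent. Let $\muhat_{i,n}$ be the average of the first $n$ rewards of arm $i$, and let $N_i(t)$ count its pulls in rounds $1,\dots,t-1$. With $\Delta_i=\mu_1-\mu_i$ and $d_i=d(\mu_i,\mu_1)$, set
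\[
\regret(T)=\sum_{i\ge2}\Delta_iN_i(T+1),\qquad
C^*=\sum_{i\ge2}\frac{\Delta_i}{d_i}.
\]
Here $C^*$ is the Lai--Robbins constant. A policy is \emph{asymptotically optimal} on the instance if $\limsup_{T\to\infty}\E[\regret(T)]/\log T\le C^*$.

For $\alpha\ge0$, the score of arm $i$ with $n$ samples at round $t$ is
\begin{align}
U_{i,n}(t)=\sup\left\{\mu\in\M:\ nD(\muhat_{i,n},\mu)\le\max\left\{0,\log\frac{t}{n^\alpha}\right\}\right\},\label{score}
\end{align}
with $\sup\emptyset=a$. This is the score of \cite{honda} when $t\ge n^\alpha$. When $t<n^\alpha$, which can occur only for $\alpha>1$, the set used there is empty and \eqref{score} gives the empirical mean. Algorithm~\ref{alg} is KL-UCB for $\alpha=0$ and KL-UCB+ for $\alpha=1$.

\begin{algorithm}[t]
\DontPrintSemicolon
Use rounds $1,\dots,K$ to draw one reward from every arm.\;
\For{$t>K$}{
Draw from an arm with the largest $U_{i,N_i(t)}(t)$, breaking ties arbitrarily.
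}
\caption{KL-UCB$(\alpha)$ for an exponential family}\label{alg}
\end{algorithm}

Finally, define the \emph{waiting times}
\[
W_n=n^\alpha\e^{nd(\muhat_{1,n},\mu_2)}\idx{\muhat_{1,n}<\mu_2},\qquad W=\sup_{n\ge1}W_n.
\]
With $n$ samples, the optimal arm has a score below $\mu_2$ exactly when $t<W_n$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$, and $f\asymp g$ means that $f/g$ stays between positive constants for large $T$.

\section{Result}
The first theorem gives matching upper and lower bounds in every family.

\begin{theorem}\label{thm_main}
For every $\alpha\ge0$ and every instance, KL-UCB$(\alpha)$ satisfies
\begin{align}
\E[\regret(T)]&=\sum_{i\ge2}\Delta_i\frac{\log T-\alpha\log\log T}{d_i}\nonumber\\
&\quad+(1+\so(1))\,\Delta_2\int_{\log T}^T\Pr[W>t]\,\rd t+\lo(1).\label{main}
\end{align}
Moreover, $t\Pr[W>t]\le\sum_{n\ge1}n^\alpha\e^{-nd_2}$ for all $t>0$.
\end{theorem}

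The second theorem tells when the integral is negligible. Fix any $m\in\M$ and let
\[
S(T)=\E_m\left[\big(\e^{d(X,m)}\wedge T\big)\idx{X<m}\right].
\]

\begin{theorem}\label{thm_iff}
If $a=-\infty$ or $S(T)=\so(\log T)$, then KL-UCB$(\alpha)$ is asymptotically optimal for every $\alpha\ge0$ on every instance. Otherwise it is asymptotically optimal for no $\alpha\ge0$ and on no instance. Furthermore,
\[
1+\E[W\wedge T]\asymp1+\E[W_1\wedge T],
\]
and if $a>-\infty$ then both sides are $\asymp1+S(T)$.
\end{theorem}

The third theorem evaluates the loss when the law of the reward behaves like a power near its lower end.

\begin{theorem}\label{thm_const}
Assume that $a>-\infty$, that $\nu(\{a\})=0$, and that $\nu([a,a+x])$ is regularly varying with index $k\in[0,\infty)$ as $x\downarrow0$. Let $\rho=p_{\mu_1}(a)/p_{\mu_2}(a)\in(0,1)$. Then, with $0^0=1$, KL-UCB$(\alpha)$ satisfies
\begin{align}
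\lim_{T\to\infty}\frac{\E[\regret(T)]}{\log T}
=C^*+\Delta_2\sum_{n=1}^\infty n^\alpha\rho^n\frac{(nk/\e)^{nk}}{\Gamma(nk+1)}.\label{const}
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
For KL-UCB$(\alpha)$, the supremum over all families and instances is
\[
\sup\ \limsup_{T\to\infty}\frac{\E[\regret(T)]}{C^*\log T}
=\begin{cases}2,&\alpha=0,\\ \infty,&\alpha>0.\end{cases}
\]
It is approached with two arms in the families on $[0,1]$ generated by
\[
\nu_k(\rd x)=kx^{k-1}\idx{0<x<1}\rd x+\delta_1(\rd x),\qquad k\downarrow0,
\]
which converge weakly to the Bernoulli family.
\end{corollary}

\begin{remark}
The constant \eqref{const} is strictly increasing in $\alpha$, so in these families KL-UCB+ is eventually worse than KL-UCB on every instance. Gamma rewards with known shape $k$ have $\rho=(\mu_2/\mu_1)^k$. For exponential rewards, let $z\in(0,1)$ solve $z\e^{1-z}=\mu_2/\mu_1$. Differentiating the Lambert series $z=\sum_n n^{n-1}x^n/n!$, where $x=z\e^{-z}$, shows that the sum in \eqref{const} is $z/(1-z)$ for KL-UCB and $z/(1-z)^3$ for KL-UCB+.
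\end{remark}

\begin{remark}
Take the family $\nu_k$ and $(\mu_1,\mu_2)=(0.1,0.05)$. By \eqref{limit} below, as $k\downarrow0$ the Lai--Robbins constant tends to about $2.99$, the constant of KL-UCB to $3.89$, and that of KL-UCB+ to $20.09$. By \cite[Remark 1]{honda}, KL-UCB+ run on the same rewards with the Bernoulli divergence has a constant below $3$. Thus using the correct model can make KL-UCB+ worse, and the proof of Corollary~\ref{cor} shows that the factor is unbounded.
\end{remark}

\begin{remark}
Among the families in which the policy is optimal, the integral in \eqref{main} can have many different orders.

(i) We have $\E[W_1]<\infty$ if $a$ is an atom, since $W_1$ is then bounded. Direct integration gives the same for normal rewards with known variance. The integral in \eqref{main} is then $\lo(1)$. For Bernoulli means in $(0,1)$ this confirms the conjecture in \cite[Remark 2]{honda}, with a matching lower bound.

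(ii) The inverse Gaussian law has density $(2\pi x^3)^{-1/2}\e^{-d(x,\mu)}$ on $(0,\infty)$, with $d(x,\mu)=(x-\mu)^2/(2\mu^2x)$. The solution $x_T<m$ of $d(x_T,m)=\log T$ satisfies $x_T\sim1/(2\log T)$, so
\[
S(T)=\int_{x_T}^m(2\pi x^3)^{-1/2}\rd x+\lo(1)\asymp\sqrt{\log T}.
\]
Hence $\E[\regret(T)]-C^*\log T\asymp\sqrt{\log T}$. The policy is asymptotically optimal although the expected waiting time is infinite, so the finiteness discussed in \cite[Remark 3]{honda} is not necessary. On the other hand, no $\alpha$ gives a negative second-order term in this family.

(iii) Every order $(\log T)^\gamma$ with $0<\gamma<1$ occurs. Put $u_j=j^{1/\gamma}$ and let $\nu=P_m$ have masses $q_j\propto\e^{-u_j}$ at $x_j=1/(u_1\cdots u_j)$, $j\ge1$. Then $\e^{-d(x_j,m)}=\inf_v\sum_lq_l\e^{v(x_j-x_l)}$ is at least $q_j$, and the choice $v=1/x_j$ shows that it is $\lo(q_j)$. Therefore $S(T)\asymp\sum_j(1\wedge Tq_j)\asymp(\log T)^\gamma$.
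\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the family, the instance and $\alpha$, but not on $n$, $t$ or $T$.

\medskip\noindent\emph{Basic estimates.}
For $y\in\M$ let
\[
g_{i,n}(y)=\alpha\log n+nD(\muhat_{i,n},y),\qquad
\Wb_i(y)=\sup_n\e^{g_{i,n}(y)}\idx{\muhat_{i,n}<y},
\]
so that $W=\Wb_1(\mu_2)$. We have $\partial_yD(x,y)=(y-x)_+\theta'(y)$, so $D$ is continuous and nondecreasing in $y$. Hence $U_{i,n}(t)\ge\muhat_{i,n}$ and
\begin{align}
U_{i,n}(t)<y\ \Leftrightarrow\ g_{i,n}(y)>\log\max\{t,n^\alpha\}\ \Rightarrow\ t<\Wb_i(y).\label{equiv}
\end{align}
The maximal form of the Chernoff bound states that
\begin{align}
\Pr[\exists n\ge n_0:\ \muhat_{i,n}<\mu_i,\ d(\muhat_{i,n},\mu_i)\ge u]\le\e^{-n_0u},\label{chernoff}
\end{align}
and likewise with $\muhat_{i,n}>\mu_i$. Since $\log p_y(x)$ is affine in $x$,
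\begin{align}
d(x,y')-d(x,y)=\log\frac{p_y(x)}{p_{y'}(x)}=d(y,y')+(\theta(y')-\theta(y))(y-x).\label{three}
\end{align}
In particular $d(x,\mu_i)\ge d(x,y)+d(y,\mu_i)$ for $x<y<\mu_i$. Thus \eqref{chernoff} gives, for $y<\mu_i$ and $t>0$,
\begin{align}
\Pr\left[\e^{g_{i,n}(y)}>t,\ \muhat_{i,n}<y\right]\le\frac{n^\alpha\e^{-nd(y,\mu_i)}}{t}.\label{tail}
\end{align}
Summing over $n$ bounds $\Pr[\Wb_i(y)>t]$ and proves the last claim of the theorem.

Let $I\subset\M$ be a compact interval and fix $z\in\M$ below it. For $y'\in I$ we have $D(x,y')\ge\log(p_z(x)/p_{\min I}(x))$, and the right side is affine in $x$ with negative slope. Therefore $(\max I-x)_+\le C_I(1+D(x,y'))$ for some $C_I$. Integrating $\partial_yD$ and enlarging $C_I$, we get
\begin{align}
|g_{i,n}(y)-g_{i,n}(y')|\le C_I|y-y'|\,(n+g_{i,n}(y')),\qquad y,y'\in I.\label{lip}
\end{align}

Let $\mathcal{E}_t$ be the event that $|U_{i,n}(s)-\mu_i|<t^{-1/8}$ for all $i$, all $n\ge\sqrt t$ and all $s\le t$. For large $t$ it holds whenever $|\muhat_{i,n}-\mu_i|<t^{-1/8}/2$ for all $i$ and $n\ge\sqrt t$, because then $nD(\muhat_{i,n},\mu_i+t^{-1/8})\ge ct^{1/4}>\log t$. By \eqref{chernoff},
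\begin{align}
\Pr[\mathcal{E}_t^c]=\lo(t^{-2}).\label{good}
\end{align}

Fix $\delta>0$ such that $\mu_i\pm2\delta\in\M$ for all $i$ and distinct means differ by more than $3\delta$. Let $\tau$ be the least positive integer such that $|\muhat_{i,n}-\mu_i|<\delta$ for all $i$ and all $n\ge\tau$. By \eqref{chernoff}, $\tau$ has an exponential tail, so we can fix $A$ with $\Pr[\tau>A\log t]=\lo(t^{-2})$. Put
\[
H(t)=\tau+C_1\log t,\qquad C_1=\max_i\frac{1}{d(\mu_i+\delta,\mu_i+2\delta)}.
\]
Then
\begin{align}
U_{i,n}(s)<\mu_i+2\delta\qquad\text{for }n\ge H(t),\ s\le t.\label{H}
\end{align}

Let $\sigma$ be the round in which arm $1$ is pulled for the $\tau$-th time, with $\sigma=\infty$ if there is none. Note that $\sigma\ge\tau$. After round $\sigma$ the score of arm $1$ exceeds $\mu_1-\delta$, so \eqref{H} yields
\begin{align}
\text{arm $i\ge2$ is pulled in a round $s\in(\sigma,t]$}\ \Rightarrow\ N_i(s)<H(t).\label{after}
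\end{align}

\medskip\noindent\emph{The tail of $\sigma$.}
Put $\beta=1/(8(\alpha+1))$, $\ep=t^{-\beta}$ and $t_\pm=t\pm t^{1-\beta/2}$. We claim that, as $t\to\infty$,
\begin{align}
(1-\so(1))\Pr[W>t_+]-\lo(t^{-2})\le\Pr[\sigma>t]\le\Pr[W>t_-]+\lo(t^{-2}).\label{sigma}
\end{align}

For the upper bound, suppose that $\mathcal{E}_t$ holds, $\tau\le A\log t$ and $W\le t_-$. Let $t'=(t+t_-)/2$ and let $t$ be large. For $n<\tau$ we have $g_{1,n}(\mu_2)\le\log t_-$, so by \eqref{lip},
\[
g_{1,n}(\mu_2+\ep)\le\log t_-+Ct^{-\beta}\log t\le\log t'.
\]
If $\sigma>t$, then arm $1$ has a score of at least $\mu_2+\ep$ in every round of $[t',t]$. By $\mathcal{E}_t$ and $\tau\le\sqrt t$, the arm pulled in such a round has fewer than $\sqrt t$ samples. This can happen at most $K(\sqrt t+1)$ times, whereas $t-t'\ge t^{15/16}/2$. Hence $\sigma\le t$, which proves the upper bound. In particular,
\begin{align}
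\Pr[\sigma>t]\le C/t.\label{sigma2}
\end{align}

For the lower bound we must exclude that bad rewards from the other arms let arm $1$ be pulled early. Suppose that $W>t_+$ and $\tau\le A\log t$, and choose $n$ with $W_n>t_+$. Then $n<\tau$, because $\muhat_{1,n}<\mu_2$. In particular $n^\alpha\le\sqrt t$ for large $t$. By \eqref{lip}, for $0<r\le\delta$ with $Cr<1$,
\[
g_{1,n}(\mu_2-r)\ge(1-Cr)\log t_+-CrA\log t.
\]
Thus there is a constant $\ep_0>0$ such that, for large $t$,
\begin{align}
g_{1,n}(\mu_2-\ep)>\log t,\qquad g_{1,n}(\mu_2-\ep_0)>\log\sqrt t.\label{levels}
\end{align}

Fix $\eta>0$ and assume first that $a$ is not an atom, which includes the case $a=-\infty$. Then $\inf_j\muhat_{2,j}>a$ almost surely. Choose $y_0\in(a,\mu_2)$ and $s_0\ge1$ so that each of the first two conditions in
\[
\mathcal{F}_t=\left\{\inf_j\muhat_{2,j}\ge y_0,\quad\Wb_2(\mu_2-\ep_0)\le s_0,\quad\Wb_2(\mu_2-\ep)\le\sqrt t\right\}
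\]
fails with probability at most $\eta$. By \eqref{tail}, the third fails with probability at most $C\ep^{-2(\alpha+1)}/\sqrt t=Ct^{-1/4}$.

On $\mathcal{F}_t$, consider a round $s\in(K,t]$ with $N_1(s)=n$. By \eqref{equiv}, arm $2$ has a strictly larger score than arm $1$ in each of the following cases.
\begin{itemize}
\item If $s\ge\sqrt t$, the level $\mu_2-\ep$ separates the two scores by \eqref{levels}.
\item If $s_0\le s<\sqrt t$, the level $\mu_2-\ep_0$ separates them by \eqref{levels}.
\item If $s<s_0$, then $n<s_0$. Now \eqref{lip} on $[y_0,\mu_2]$ gives $g_{1,n}(y_0)\ge c_\eta\log t-s_0$ for some $c_\eta>0$. So the level $y_0$ separates them for large $t$.
\end{itemize}
If $a$ is an atom, we drop the first condition from $\mathcal{F}_t$. The third case is then impossible for large $t$, since $W_n$ is bounded for $n<s_0$.

Consequently arm $1$ is pulled at most $n<\tau$ times up to round $t$, that is, $\sigma>t$. The event $\mathcal{F}_t$ is independent of $W$, so for large $t$,
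\[
\Pr[\sigma>t]\ge(1-3\eta)\Pr[W>t_+]-\Pr[\tau>A\log t].
\]
Since $\eta$ is arbitrary, this proves \eqref{sigma}.

\medskip\noindent\emph{Decomposition of the regret.}
Let $L=\log T$ and $\ell=L-\alpha\log L$, with $T$ large. Fix $\kappa\in(0,1)$ with $(1+C_1)\kappa<1/(2d_i)$ for all $i\ge2$, and write
\begin{align}
\E[\regret(T)]&=\sum_{i\ge2}\Delta_i\underbrace{\E\big[N_i(T+1)\idx{\sigma\le\kappa L}\big]}_{\mathrm{(A)}}\nonumber\\
&\quad+\underbrace{\E\big[\regret(T)\idx{\sigma>\kappa L}\big]}_{\mathrm{(B)}}.\label{decomp}
\end{align}

\medskip\noindent\emph{The term} (A).
Fix $i\ge2$ and put $N=N_i(T+1)$, $n_-=\lfloor L/(2d_i)\rfloor$ and $n_+=\lceil2L/d_i\rceil$. The random walk
\[
Z_n=\sum_{j\le n}\log\frac{p_{\mu_i}(X_{i,j})}{p_{\mu_1}(X_{i,j})}
\]
has increments with mean $d_i$ and finite variance. By the definition of $D$ and \eqref{three},
\begin{align}
Z_n\le nD(\muhat_{i,n},\mu_1)\le Z_n+\xi_n,\qquad\text{where }\xi_n=nd(\muhat_{i,n},\mu_i).\label{walk}
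\end{align}
Define
\[
\mathcal{G}=\left\{\sigma\le\kappa L,\ \max_{n\le n_-}Z_n\le\frac{2L}{3},\ \max_{n\le n_-}\xi_n\le\frac L4\right\}\cap\bigcap_{s\in\mathbb{N},\,s>T^\kappa}\mathcal{E}_s.
\]
By \eqref{sigma2}, Kolmogorov's inequality, \eqref{chernoff} and \eqref{good}, we have $\Pr[\mathcal{G}^c]=\lo(1/L)$.

If $\sigma\le\kappa L$, then by \eqref{after} each suboptimal arm is pulled at most $\kappa L+C_1\log t+1$ times up to round $t$. In particular $N\le CL$, and so
\[
\mathrm{(A)}=\E[N\idx{\mathcal{G}}]+\lo(1).
\]
The same bound has two further consequences on $\mathcal{G}$. First, arm $i$ is pulled at most $n_-$ times up to round $T^\kappa$. Second, in every round $s\in(T^\kappa,T]$ we have $N_1(s)\ge\sqrt s$, so the score of arm $1$ differs from $\mu_1$ by less than $1/L$.

For the upper bound, work on $\mathcal{G}$ and let $n_-\le n<N$. The $(n+1)$-th pull of arm $i$ comes after round $T^\kappa$, so $g_{i,n}(\mu_1-1/L)\le L$ by \eqref{equiv}. Then $g_{i,n}(\mu_1)\le L+C$ by \eqref{lip}, and $Z_n\le\ell+C$ by \eqref{walk}. The last inequality also holds for $n<n_-$ on $\mathcal{G}$. Hence
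\[
N\le\zeta:=\min\{n:Z_n>\ell+C\}.
\]
For a random walk with positive drift and finite variance, the mean overshoot is bounded uniformly over nonnegative levels \cite[Theorem 1]{lorden}. Wald's identity therefore gives $\E[\zeta]\le\ell/d_i+\lo(1)$.

For the lower bound, note that on $\mathcal{G}$ arm $1$ is pulled in some round $s\in(T/2,T]$. Then $n=N_i(s)\le N$ satisfies $g_{i,n}(\mu_1+1/L)>L-\log2$. By \eqref{lip}, \eqref{walk} and $n\le CL$, there is a constant $C_2\ge0$ such that
\begin{align}
Z_n+\xi_n\ge\ell-C_2.\label{stop}
\end{align}
On $\mathcal{G}$ this forces $n>n_-$. Let $\zeta'$ be the minimum of $n_+$ and the first $n\ge n_-$ satisfying \eqref{stop}. It is a stopping time for the rewards of arm $i$, and $N\ge\zeta'$ on $\mathcal{G}$. Moreover,
\[
Z_{\zeta'}\ge\ell-C_2-\max_{n_-\le n\le n_+}\xi_n-(\ell-Z_{n_+})_+.
\]
By \eqref{chernoff}, the maximum exceeds $u$ with probability at most $2\e^{-un_-/n_+}$, so its mean is bounded. Since $\E[Z_{n_+}]\ge\ell+L$, the last term is at most $(Z_{n_+}-\E[Z_{n_+}])^2/L$, whose mean is also bounded. Wald's identity now gives $\E[\zeta']\ge\ell/d_i-\lo(1)$. As $\E[N\idx{\mathcal{G}}]\ge\E[\zeta']-n_+\Pr[\mathcal{G}^c]$, we conclude that
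\begin{align}
\mathrm{(A)}=\ell/d_i+\lo(1).\label{A}
\end{align}

\medskip\noindent\emph{The term} (B).
By the definition of $\sigma$ and \eqref{after}, the total number of suboptimal pulls up to round $T$ lies between $(\sigma\wedge T)-\tau$ and $(\sigma\wedge T)+K(H(T)+1)$.

Few of these pulls go to arms with $\mu_i<\mu_2$. Suppose that such an arm is pulled in a round $s\le T$ with $N_i(s)\ge H(T)$. By \eqref{H}, arms $1$ and $2$ then both have scores below $\mu_2-\delta$, and thus
\[
s<Y:=\Wb_1(\mu_2-\delta)\wedge\Wb_2(\mu_2-\delta).
\]
Independence and \eqref{tail} give $\Pr[Y>t]\le C/t^2$, so $\E[Y]<\infty$. We have shown that
\[
|\regret(T)-\Delta_2(\sigma\wedge T)|\le C(\tau+L+Y).
\]
Since $L\Pr[\sigma>\kappa L]=\lo(1)$ by \eqref{sigma2}, it follows that
\[
\mathrm{(B)}=\Delta_2\int_{\kappa L}^T\Pr[\sigma>t]\,\rd t+\lo(1)=\Delta_2\int_L^T\Pr[\sigma>t]\,\rd t+\lo(1).
\]
We insert \eqref{sigma} and substitute $u=t_\pm$. Because $\rd t=(1+\lo(u^{-\beta/2}))\rd u$ and $\Pr[W>u]\le C/u$, replacing $t_\pm$ by $t$ changes the integrals by $\lo(1)$. Hence
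\[
\mathrm{(B)}=(1+\so(1))\,\Delta_2\int_L^T\Pr[W>t]\,\rd t+\lo(1).
\]
Together with \eqref{decomp} and \eqref{A}, this is \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_iff}]
We compare every $W_n$ with $W_1$ by writing it as an integral along the family. Let $h=\theta(\mu_1)-\theta(\mu_2)>0$, and let
\[
\lambda(x)=\frac{p_{\mu_1}(x)}{p_{\mu_2}(x)}=\e^{-d_2-h(\mu_2-x)},\qquad
R_n(z)=\left(\frac{p_z(\muhat_{1,n})}{p_{\mu_2}(\muhat_{1,n})}\right)^n.
\]
For $T>1$ let $z_T=\inf\{z\in\M:d(z,\mu_2)\le\log T\}$. Since $R_n'(z)=n(\muhat_{1,n}-z)\theta'(z)R_n(z)$, we have
\begin{align}
V_n:=\sup_{z_T<z\le\mu_2}R_n(z)=1+\int_{z_T}^{\mu_2}n(z-\muhat_{1,n})_+R_n(z)\theta'(z)\,\rd z.\label{V}
\end{align}
If $z_T\le\muhat_{1,n}<\mu_2$ then $V_n=\e^{nd(\muhat_{1,n},\mu_2)}\le T^n$. If $\muhat_{1,n}<z_T$ then $V_n=R_n(z_T)\ge T^n$. Therefore
\begin{align}
W_n\wedge T&\le n^\alpha\left(\idx{\muhat_{1,n}<\mu_2}+V_n-1\right),\label{V1}\\
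V_1-1&\le(W_1\wedge T)+R_1(z_T)\idx{X_{1,1}<z_T},\label{V2}
\end{align}
where the last term is absent if $z_T=a$.

Let $\bar X_n$ be the mean of $n$ samples. A change of measure and the inequality $n(z-\bar X_n)_+\le\sum_j(z-X_j)_+$ give
\begin{align}
\E\left[n(z-\muhat_{1,n})_+R_n(z)\right]&=\E_z\left[n(z-\bar X_n)_+\lambda(\bar X_n)^n\right]\label{change}\\
&\le n\lambda(z)^n\,\E_z[(z-X)_+].\nonumber
\end{align}
Define
\[
J(T)=\int_{z_T}^{\mu_2}\lambda(z)\,\E_z[(z-X)_+]\,\theta'(z)\,\rd z,
\]
which is a weighted length of the curve $z\mapsto P_z$ in total variation. As $\lambda(z)\le\e^{-d_2}$ for $z\le\mu_2$, we obtain from \eqref{V}, \eqref{V1} and \eqref{chernoff} that
\[
\E[W\wedge T]\le\sum_{n\ge1}n^\alpha\left(\e^{-nd_2}+n\e^{-(n-1)d_2}J(T)\right)\le C(1+J(T)).
\]
To bound $J(T)$, we separate the cases $z-x\le1$ and $z-x>1$ and get
\[
\lambda(z)(z-x)_+\le\e^h\lambda(x)(z-x)_++\lambda(z)(z-x)^2.
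\]
Recall that $\E_z[(z-X)^2]\theta'(z)=1$. Using \eqref{V} and the equality in \eqref{change} with $n=1$, and then \eqref{V2}, we find
\[
J(T)\le\e^h\E[V_1-1]+\int_{-\infty}^{\mu_2}\lambda(z)\,\rd z\le\e^h\left(\E[W_1\wedge T]+1\right)+\frac1h.
\]
Here we used that the last term of \eqref{V2} has mean $\E_{z_T}[\lambda(X)\idx{X<z_T}]\le1$. Since also $W\ge W_1$, this proves $1+\E[W\wedge T]\asymp1+\E[W_1\wedge T]$.

The integral in \eqref{main} equals $\E[W\wedge T]-\lo(\log\log T)$. So the policy is asymptotically optimal on the instance if and only if
\begin{align}
\E[W_1\wedge T]=\E_{\mu_2}\left[\lambda(X)\big(\e^{d(X,\mu_2)}\wedge T\big)\idx{X<\mu_2}\right]\label{one}
\end{align}
is $\so(\log T)$.

Let $a=-\infty$ and fix $z<\mu_2$. The part of \eqref{one} with $X\ge z$ is bounded in $T$. The part with $X<z$ is at most $\lambda(z)(1+\log T)$ by \eqref{chernoff}. Letting $z\to-\infty$ shows that \eqref{one} is $\so(\log T)$.

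Let $a>-\infty$. On the bounded interval $[a,\max\{m,\mu_2\}]$, both $\log(p_m(x)/p_{\mu_1}(x))$ and $D(x,m)-D(x,\mu_2)$ are bounded $\nu$-almost everywhere. Hence $1+\E[W_1\wedge T]\asymp1+S(T)$, and $S(T)$ depends on neither $\alpha$ nor the instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_const}]
After a translation we may assume $a=0$. We use Karamata's Tauberian theorem \cite[Sect.~XIII.5]{feller} in the following form. A distribution function $F$ on $[0,\infty)$ is regularly varying at $0$ with index $k\in[0,\infty)$ if and only if its Laplace transform $\Phi$ is regularly varying at $\infty$ with index $-k$. In that case $\Phi(1/x)\sim\Gamma(k+1)F(x)$ as $x\downarrow0$.

Let $\Phi(v)=\E[\e^{-vX_{1,1}}]$. The density $p_{\mu_1}$ is continuous and positive at $0$, so $\Phi$ is regularly varying with index $-k$. Applying the theorem to $\Phi^n$ gives, for fixed $n$ and $x\downarrow0$,
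\begin{align}
\Pr[\muhat_{1,n}<x]\sim\Pr[\muhat_{1,n}\le x]\sim\frac{n^{nk}\Phi(1/x)^n}{\Gamma(nk+1)}.\label{small}
\end{align}
Next,
\[
-d(x,\mu_1)-\log\Phi(1/x)=\inf_{v>0}\left\{v+\log\frac{\Phi(v/x)}{\Phi(1/x)}\right\}.
\]
The functions in braces are convex in $v$ and converge pointwise to $v-k\log v$. If $k>0$, the limit has its unique minimum at $v=k$, so the infima converge to $k-k\log k$. If $k=0$, their upper limit is at most $0$ by pointwise convergence, and their lower limit is at least $0$ by \eqref{chernoff} and \eqref{small} with $n=1$. In both cases
\begin{align}
\e^{-d(x,\mu_1)}\sim(\e/k)^k\,\Phi(1/x),\label{rate}
\end{align}
where $(\e/k)^k$ means $1$ for $k=0$. The right side tends to $0$ because there is no atom at $0$.

For large $t$, the equation $n^\alpha\e^{nd(x,\mu_2)}=t$ therefore has a solution $x_n(t)\in(0,\mu_2)$, and $x_n(t)\downarrow0$. We have $\{W_n>t\}=\{\muhat_{1,n}<x_n(t)\}$, and $\e^{d(x,\mu_2)-d(x,\mu_1)}=\lambda(x)\to\rho$ as $x\downarrow0$. Thus \eqref{small} and \eqref{rate} yield
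\begin{align}
\lim_{t\to\infty}t\Pr[W_n>t]=n^\alpha\rho^n\frac{(nk/\e)^{nk}}{\Gamma(nk+1)}.\label{each}
\end{align}

These events are asymptotically disjoint. Indeed, for $n<n'$ the event $W_{n'}>t$ forces $X_{1,n'}<n'x_{n'}(t)$. The latter event is independent of $W_n$ and its probability tends to $0$, so
\[
\Pr[W_n>t,\ W_{n'}>t]=\so(1/t).
\]
It follows that $t\Pr[W>t]$ converges to the sum of \eqref{each} over $n$. The lower bound is Bonferroni's inequality applied to finitely many $n$. The upper bound is the union bound with dominated convergence, justified by \eqref{tail}. Substituting this limit in \eqref{main} gives \eqref{const}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\alpha=0$, Theorem~\ref{thm_main} gives
\[
\limsup_{T\to\infty}\frac{\E[\regret(T)]}{\log T}\le C^*+\frac{\Delta_2}{\e^{d_2}-1}<C^*+\frac{\Delta_2}{d_2}\le2C^*.
\]

For the lower bounds take $K=2$ and $0<\mu_2<\mu_1<1$. Theorem~\ref{thm_const} applies to $\nu_k$ with index $k$. As $k\downarrow0$, $\nu_k$ converges weakly to $\delta_0+\delta_1$ on $[0,1]$, so $b$ and $b'$ converge locally uniformly to those of the Bernoulli family. Hence $d_2$ tends to the Bernoulli divergence $\kl(\mu_2,\mu_1)$, and $\rho$ tends to $(1-\mu_1)/(1-\mu_2)$. The factor $(u/\e)^u/\Gamma(u+1)$ is at most $1$ and tends to $1$ as $u\downarrow0$. By dominated convergence, \eqref{const} tends to
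\begin{align}
\frac{\Delta_2}{\kl(\mu_2,\mu_1)}+\Delta_2\sum_{n\ge1}n^\alpha\left(\frac{1-\mu_1}{1-\mu_2}\right)^n,\label{limit}
\end{align}
whose first term is the limit of $C^*$. Put $u=-\log(1-\mu_1)$. As $\mu_2\downarrow0$, the ratio of \eqref{limit} to its first term tends to
\[
1+u\sum_{n\ge1}n^\alpha\e^{-nu}.
\]
As $u\downarrow0$ this is $1+(1+\so(1))\Gamma(\alpha+1)u^{-\alpha}$, which tends to $2$ for $\alpha=0$ and to $\infty$ for $\alpha>0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm_const} shows that the $\log\log t$ terms of \cite{cappe} and \cite{kaufmann} cannot simply be deleted. They can, however, be replaced by a term that diverges arbitrarily slowly. Replace $t$ in \eqref{score} by a nondecreasing $\phi(t)\ge1$ with $\phi(t)/t\to\infty$ and $\log\phi(t)\sim\log t$, and define $\delta$, $\tau$, $A$ and $\sigma$ as above. Up to round $t$, an arm $i\ge2$ with at least
\[
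H_i(t)=\tau+\frac{\log\phi(t)}{d(\mu_i+\delta,\mu_1-\delta)}
\]
samples has a score below $\mu_1-\delta$. Hence $N_i(T+1)\le(\sigma\wedge T)+H_i(T)+1$. If $\Wb_1(\mu_1-\delta)\le\phi(t/2)$ and $\tau\le A\log t$, then all but $\lo(\log t)$ rounds of $[t/2,t]$ go to arm $1$, so $\sigma\le t$ for large $t$. By \eqref{tail} we get $\Pr[\sigma>t]=\so(1/t)$, and thus $\E[\sigma\wedge T]=\so(\log T)$. Letting $\delta\downarrow0$ shows that the modified policy is asymptotically optimal for every $\alpha\ge0$ in every steep family.
\end{remark}

\end{document}
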